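# SHARP MINIMAX DENSITY ESTIMATION FOR CLUSTERED DATA WITH FREQUENCY-DEPENDENT CORRELATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Survey clusters may differ more in the coarse features of their distributions than in the fine ones. In this paper the within-cluster covariance at each frequency $t$ is bounded by a function $\rho(t)$, taken to be a mixture of Gaussian curves of order $|t|^{-\gamma}$. The largest integrated variance of a kernel estimate is found exactly, and is minimized by giving each cluster size its own kernel. For a Sobolev ball of integer order $s$ and $0\le\gamma<2s+1$, the resulting estimate is asymptotically minimax among all estimators for integrated squared error, constant included. The number of clusters $k$ must grow, but their sizes are unrestricted. For larger $\gamma$ the rate is always optimal, and the constant is optimal if the risk is of larger order than $1/k$. In some unbalanced designs every estimate with a single non-random kernel, window width and set of cluster weights has a slower rate.

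*Key Words:* Bandwidth choice; Cluster sampling; Design effect; Kernel density estimation; Minimax risk.

*JEL Classification:* C14, C83.

## 1. INTRODUCTION

For independent observations, the best attainable accuracy of a density estimate over a Sobolev ball is known down to the constant. (See Efromovich and Pinsker (1982), Golubev (1992) and Schipper (1996).) Economic data, however, usually come in clusters such as villages, schools or firms, often of very different sizes. This paper asks what the best attainable accuracy is for such data, and which estimate attains it.

Breunig (2001) expands the variance of the ordinary kernel estimate for clusters of equal size with a smooth joint density, and derives a window width from the expansion. Shimizu (2025) allows unequal and growing clusters, provided the largest size times the window width stays bounded. He obtains uniform convergence of the density estimate and the asymptotic variance of kernel regression. Noack, Olma, and Rothe (2026) allow larger clusters in local linear regression, including clusters within which the regressor is constant. These results describe particular estimators. For the related problem of estimating a mean curve, Cai and Yuan (2011) find the minimax rate $n^{-2s/(2s+1)}+1/k$ when $n$ observations are spread evenly over $k$ curves, and Zhang and Wang (2018) optimize one weight per curve. I know of no earlier work giving the minimax risk of density estimation for arbitrary cluster sizes under the dependence considered here.

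Below, the intra-cluster correlation coefficient is replaced by a bound $\rho(t)$ on the covariance at frequency $t$. With cluster sizes $n_1,\dots,n_k$, put

$$N(t)=\sum_{c=1}^k\frac{n_c}{1+(n_c-1)\rho(t)}. \tag{1}$$

Suppose that the density lies in a Sobolev ball of integer order $s$, and that $\rho$ is a Gaussian mixture of order $|t|^{-\gamma}$ with $\gamma<2s+1$. The joint law may vary from cluster to cluster. The main result is that, as $k\to\infty$, the minimax integrated mean squared error (IMSE) is equivalent to

$$\frac1\pi\int_0^{1/h}\frac{1-(ht)^s}{N(t)}\,dt$$

for an explicit window width $h$, whatever the cluster sizes. If $\gamma>1$ and this quantity is of larger order than $1/k$, the same holds with no upper limit on $\gamma$, even when all clusters come from one population. In an example, the minimax risk is of order $k^{-7/8}$. There the ordinary estimate cannot improve on $k^{-1/2}$, and no fixed reweighting of it can improve on $k^{-4/5}$.

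Several ingredients are classical. The denominator in (1) is the design effect of Kish (1965), and the Fourier treatment of the IMSE goes back to Watson and Leadbetter (1963). The displayed risk is that of Pinsker (1980) for Gaussian noise with spectrum $1/N(t)$. The use of the van Trees inequality for such bounds follows Belitser and Levit (1995). The new step is the construction of cluster laws which have a prescribed marginal density, respect the covariance bound, and carry essentially no more information than (1).

## 2. MINIMAX DENSITY ESTIMATION IN CLUSTERED DATA

The data are real variables $x_{ci}$, $i=1,\dots,n_c$, $c=1,\dots,k$. The sizes are non-random and $n=\sum_c n_c$. Fix an integer $s\ge1$ and a number $L>0$, and let $\phi$ be the characteristic function of the density $f$. The assumptions are as follows.

**(A1)** The clusters are independent, every $x_{ci}$ has density $f$, and $\int (f^{(s)})^2=\frac1{2\pi}\int t^{2s}|\phi(t)|^2dt\le L$.

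**(A2)** For all $t$, all $c$ and all $i\ne j$,
$$C_{cij}(t):=E\cos\{t(x_{ci}-x_{cj})\}-|\phi(t)|^2\le\rho(t).$$

**(A3)** $\rho(t)=\int e^{-b^2t^2}d\mu(b)$ for a measure $\mu$ on $[0,\infty)$ of mass at most one. For some $\gamma\ge0$, the function $(1+|t|)^\gamma\rho(t)$ is bounded away from zero and infinity.

Here $C_{cij}(t)$ is the real part of the covariance between $e^{\mathrm itx_{ci}}$ and $e^{\mathrm itx_{cj}}$. With finite variances it equals $t^2\,\mathrm{Cov}(x_{ci},x_{cj})+o(t^2)$ near zero, so the usual correlation coefficient describes only the lowest frequencies.

The leading example of (A3) is $\rho(t)=\rho_0(1+a^2t^2)^{-\gamma/2}$, with $0<\rho_0\le1$ and $a>0$. The choice $\rho\equiv1$ leaves the dependence unrestricted. A joint density with four integrable derivatives, comparable to the smoothness used by Breunig (2001), satisfies (A2) with $\gamma=4$, $\rho_0=1$ and $a$ small.

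Let $\mathcal P$ be the set of laws of the sample satisfying (A1) and (A2). Let $\mathcal P_0\subset\mathcal P$ contain those arising from two-stage sampling of one population: random distributions $P_1,\dots,P_k$ are i.i.d., and the elements of cluster $c$ are i.i.d. draws from $P_c$.

One feature of the earlier variance formula needs correction. For an integrable kernel $K$ and a bounded continuous joint density, the cross moment of two kernel terms from one cluster is
$$\iint K(u)K(v)f(x+hu,x+hv)\,du\,dv\to f(x,x).$$
Equation (17) of Breunig (2001) has $(1-r^2)f(x,x)$ instead, where $r$ is the correlation coefficient. The extra factor comes from the Jacobian in his (13), which should be $h^2$. For correlated standard normal data in clusters of size $m$, it makes the stated variance at $x=0$ negative when $h\to0$ and $mh\to\infty$. No expansion is used below.

Consider estimates in which each cluster has its own square integrable kernel,

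$$\hat f(x)=\sum_{c=1}^k\sum_{i=1}^{n_c}K_c(x-x_{ci}). \tag{2}$$

The ordinary estimate has $K_c(x)=K(x/h)/(nh)$. Let $\lambda_c$ be the Fourier transform of $K_c$, and put $\lambda=\sum_cn_c\lambda_c$. By Plancherel's identity and the independence of the clusters,

$$\int(E\hat f-f)^2=\frac1{2\pi}\int|1-\lambda|^2|\phi|^2dt, \tag{3}$$

$$\int\mathrm{Var}\,\hat f=\frac1{2\pi}\int\sum_c|\lambda_c|^2\Big[n_c(1-|\phi|^2)+\sum_{i\ne j}C_{cij}\Big]dt. \tag{4}$$

To see how large (4) can be, let $g$ be a density whose characteristic function $\phi_g$ vanishes outside $[-\beta,\beta]$. Generate each cluster as follows. With probability $\rho(0)$, set

$$x_{ci}=y_c+b_c\varepsilon_{ci}, \tag{5}$$

where $y_c\sim g$, $b_c\sim\mu/\rho(0)$ and the $\varepsilon_{ci}$ are standard normal, all independent. Otherwise draw the elements independently from $g$. Then
$$\phi(t)=\phi_g(t)\{1-\rho(0)+\rho(t/\sqrt2)\},\qquad C_{cij}=\rho+\{1-\rho(0)\}|\phi_g|^2-|\phi|^2 .$$
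The factor multiplying $\phi_g$ tends to one as $t\to0$, so (A2) holds if $\beta$ is small. Also $\int(f^{(s)})^2\le\int(g^{(s)})^2\le\beta^{2s+1}/\pi<L$ for small $\beta$. This law is then in $\mathcal P_0$, and it has $\phi=0$ and $C_{cij}=\rho$ on $|t|\ge\beta$.

**Theorem 1**

Under (A3), for any cluster sizes and any kernels in (2),

$$\sup_{\mathcal P}\int\mathrm{Var}\,\hat f=\frac1{2\pi}\int\sum_cn_c\{1+(n_c-1)\rho\}|\lambda_c|^2dt\ \ge\ \frac1{2\pi}\int\frac{|\lambda|^2}{N}dt. \tag{6}$$

For given $\lambda$, and hence given bias, equality holds on the right when

$$\lambda_c(t)=\frac{\lambda(t)}{N(t)\{1+(n_c-1)\rho(t)\}}. \tag{7}$$

**Proof**

The bracket in (4) is a variance, so it is non-negative. By (A2) it is at most $n_c\{1+(n_c-1)\rho\}$. The law built from (5) attains this value on $|t|\ge\beta$, and letting $\beta\to0$ gives the equality in (6). The rest is the Cauchy–Schwarz inequality applied to $\lambda=\sum_cn_c\lambda_c$. ∎

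Now let $\kappa(u)=(1-|u|^s)_+$ be Pinsker's filter, and write $\hat f_h$ for the estimate given by (7) with $\lambda(t)=\kappa(ht)$.

**Corollary 1**

For every law in $\mathcal P$, the IMSE of $\hat f_h$ is at most
$$\Psi(h)=Lh^{2s}+\frac1\pi\int_0^\infty\frac{\kappa(ht)^2}{N(t)}dt .$$
This is minimized by the unique solution $h_{opt}$ of

$$\frac1\pi\int_0^{1/h}\frac{t^{2s}\{(ht)^{-s}-1\}}{N(t)}dt=L, \tag{8}$$

and the minimum is

$$U=\frac1\pi\int_0^\infty\frac{\kappa(h_{opt}t)}{N(t)}dt. \tag{9}$$

**Proof**

Use (3), (6) and $|1-\kappa(ht)|\le|ht|^s$. The left side of (8) decreases continuously from infinity to zero, and $\Psi'(h)$ equals $2sh^{2s-1}$ times $L$ minus that left side. Substituting (8) for $L$ in $\Psi$ gives (9). ∎

Let $R^*=\inf_{\tilde f}\sup_{\mathcal P}E\int(\tilde f-f)^2$, where the infimum is over all estimators. Define $R_0^*$ in the same way with $\mathcal P_0$. Thus $R_0^*\le R^*\le U$.

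**Theorem 2**

Fix $s$, $L$ and a function $\rho$ satisfying (A3). Let $k\to\infty$, with the cluster sizes varying arbitrarily.

(a) If $\gamma<2s+1$, then $R^*/U\to1$. If in addition the clusters have equal sizes, then $R_0^*/U\to1$.

(b) If $\gamma>1$ and $kU\to\infty$, then $R_0^*/U\to1$ and $R^*/U\to1$.

(c) If $\gamma>1$, then $\liminf R_0^*/U>0$.

**Proof**

Write $h=h_{opt}$. The function $N$ is non-decreasing on $[0,\infty)$, and $k\le N(t)\le k/\rho(t)$. Hence $Lh^{2s}\le U\to0$, and (9) shows that $kU$ is bounded away from zero. By (A3), $|t\rho'(t)|\le C\rho(t/2)\le C'\rho(t)$, so $\log\rho$ is uniformly continuous.

Fix $\delta\in(0,1/10)$ and put $\bar\rho=(1-\delta)\rho$. Constants $C$ may depend on $\delta$, while those implied by $O(\delta)$ do not. All constants and $o(\cdot)$ terms are uniform in the cluster sizes and in the variables $\theta$, $b$ and $t$ below.

*Step 1: A prior on the marginal density.* Let $f_1$ be the convolution of the uniform density on $[0,1]$ with a Fejér density whose characteristic function vanishes outside $[-B,B]$. Take $B$ so large that $\int f_1^2\ge1-\delta$. Put $f_0(x)=f_1(x/A)/A$, so that $\sum_{l\in\mathbb Z}f_0(x+lA)=1/A$. Take $A$ so large that $2\pi/A\le\delta$, $\int(f_0^{(s)})^2\le\delta^2L$, and

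$$\rho(t')\le(1+\delta)\rho(t)\quad\text{whenever }|t-t'|\le B/A. \tag{10}$$

For functions of period $A$, write $\langle u\rangle$ for the average over a period and $\|u\|^2=\langle|u|^2\rangle$. Then $\int f_0u=\langle u\rangle$ and $\int f_0^2u^2\le\|u\|^2/A$.

For $t>0$ define
$$V(t)=\min\{((ht)^{-s}-1)_+,\,1/\delta\}\,1\{t\le k^{2/3}\},\qquad\sigma^2(t)=(1-2\delta)^2V(t)/N(t).$$
The function $\sigma^2$ is non-increasing, and (8) gives $\frac1\pi\int_0^\infty t^{2s}\sigma^2\le(1-2\delta)^2L$. Therefore

$$\sigma^2(t)\le C\min(k^{-1},t^{-2s-1}). \tag{11}$$

Set $T=0$ for part (a) and $T=(kU)^{1/2}$ for part (b), and let $t_j=2\pi j/A$. Let $e_\nu$ run through the functions $\sqrt2\cos t_jz$ and $\sqrt2\sin t_jz$ with $t_j>T$ and $\sigma(t_j)>0$. Write $t_\nu$ for the frequency of $e_\nu$ and $\sigma_\nu=\sigma(t_\nu)$. Put
$$u_\theta=\sum_\nu\theta_\nu e_\nu,\qquad f_\theta=f_0(1+u_\theta).$$
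Under the prior, the $\theta_\nu/\sigma_\nu$ are i.i.d. with a fixed smooth, symmetric, compactly supported density of variance one and Fisher information at most $1+\delta$. A smoothly truncated and rescaled normal density will do. By (11), $\sup|u_\theta|\le C\sum\sigma_\nu\to0$, so $f_\theta$ is a density for large $k$.

Next, (11) gives $\|u_\theta^{(l)}\|\to0$ for $l<s$. All derivatives of $f_0$ are square integrable, so the periodized square of each is bounded. Leibniz's rule then gives
$$\Big(\int(f_\theta^{(s)})^2\Big)^{1/2}\le\delta\sqrt L+\Big(A^{-1}\sum_\nu t_\nu^{2s}\theta_\nu^2\Big)^{1/2}+o(1).$$
By monotonicity of $\sigma^2$ and (11), the quantity under the last root has prior mean at most
$$\frac1\pi\int_0^\infty(t+2\pi/A)^{2s}\sigma^2(t)\,dt\le(1-2\delta)^2L+o(1).$$
Its variance is at most $C\max_\nu t_\nu^{2s}\sigma_\nu^2\to0$. Hence $f_\theta$ satisfies the bound in (A1) with prior probability tending to one.

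*Step 2: Reduction to an information bound.* Suppose that for every $\theta$ in the support of the prior we have independent clusters with marginal density $f_\theta$ which satisfy (A2). Suppose also that the sample, possibly augmented by latent variables, has a smooth likelihood whose Fisher information in every direction $\dot\theta$ is at most

$$\{1+O(\delta)\}\sum_\nu N(t_\nu)\dot\theta_\nu^2. \tag{12}$$

The van Trees inequality (Gill and Levit (1995)) states the following. If the information matrix is at most $\mathrm{diag}(I_\nu)$, and the prior has independent coordinates with informations $J_\nu$, then any estimator of $\sum a_\nu\theta_\nu$ has Bayes mean squared error at least $\sum a_\nu^2/(I_\nu+J_\nu)$.

Apply this with $a_\nu=f_0(x)e_\nu(x)$, add the sine and cosine terms, and integrate over $x$. The Bayes IMSE is at least
$$\{1-O(\delta)\}\frac2A\sum_{t_j>T}\frac{V(t_j)}{\{1+V(t_j)\}N(t_j)}\ \ge\ \frac{1-O(\delta)}\pi\int_{T+\delta}^{k^{2/3}}\frac{\kappa(ht)}{N(t)}dt.$$
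Here we used that the summand is non-increasing and that $V/(1+V)\ge\kappa(ht)/(1+\delta)$ for $t\le k^{2/3}$. The range below $T+\delta$ contributes at most $(T+\delta)/(\pi k)$ to (9). By (8), the range above $k^{2/3}$ contributes at most $Lk^{-4s/3}$. The Bayes IMSE is therefore at least $\{1-O(\delta)-o(1)\}U$.

Since $V(t)\le C\kappa(ht)$, every $f_\theta$ lies in an $L^2$ ball about $f_0$ of squared radius $CU$. Projecting an estimator onto this ball does not increase its loss, and makes the loss at most $4CU$. The values of $\theta$ violating (A1) thus contribute $o(U)$ to the Bayes IMSE. It follows that the minimax risk is at least $\{1-O(\delta)-o(1)\}U$. As $\delta$ is arbitrary, (a) and (b) will follow once the laws are constructed.

*Step 3: From the circle to the line.* We shall construct variables $z_{ci}$ on the circle of length $A$, with marginal density $1+u_\theta$ relative to the uniform law. Within a cluster they will be i.i.d. given a random distribution $P$. Independently for each element, set $x=z+lA$ with probability $Af_0(z+lA)$. Then $x$ has density $f_\theta$. This step does not involve $\theta$ and adds no information.

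Fix $t$ and let $\phi_0$ be the characteristic function of $f_0$. The function $E(e^{\mathrm itx}\mid z)$ has modulus at most one and Fourier coefficients $\phi_0(t-t_j)$. Removing its constant term leaves a polynomial $H(z)=\sum_{j\ne0}H_je^{\mathrm it_jz}$ with $\|H\|\le1$. It involves only the boundedly many $j$ with $|t_j-t|\le B/A$.

Writing $PH=\int H\,dP$, the covariance in (A2) equals $\mathrm{Var}(PH)$. By (10), $\sum|H_j|^2\bar\rho(t_j)\le(1-\delta^2)\rho(t)$. So (A2) holds for large $k$ provided that

$$\mathrm{Var}(PH)\le\sum_j|H_j|^2\bar\rho(t_j)+o(\rho(t)). \tag{13}$$

*Step 4: The laws for part (a).* The elements will be scattered around latent centers, as in the processes of Neyman and Scott (1958), with a random scale $b$. Fine scales receive many centers, which keeps the perturbation of each center small.

Choose $\alpha\in(0,1/2)$ with $\gamma+\alpha<2s+1$. By (11),

$$\sum_\nu(1+t_\nu)^\alpha\sigma_\nu\to0,\qquad\max_\nu\frac{(1+t_\nu)^\alpha\sigma_\nu^2}{\rho(t_\nu)}\to0. \tag{14}$$

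Since $\mu([0,b])\le e\rho(1/b)\le Cb^\gamma$, there is $b_0\in(0,1)$ with $\int_{(0,b_0)}\lceil b^{\alpha-\gamma}\rceil d\mu\le\delta$. Let $M(b)=\lceil b^{\alpha-\gamma}\rceil$ on $(0,b_0)$, and $M(b)=1$ elsewhere. The measure $(1-\delta)M\,d\mu$ has mass below one. Place the remaining mass at $b=\infty$ to obtain a probability measure $w$. For $t>0$ and $w$-almost every $b$,

$$\int\frac{e^{-b^2t^2}}{M(b)}dw(b)=\bar\rho(t),\qquad\frac{e^{-b^2t^2/2}}{M(b)}\le C(1+t)^\alpha\rho(t). \tag{15}$$

The inequality is immediate if $b\ge b_0$ or $\gamma\le\alpha$. Otherwise $\mu$ has no atom at zero, and it follows from the boundedness of $(bt)^{\gamma-\alpha}e^{-b^2t^2/2}$.

Let $Q_bu(y)=Eu(y+b\varepsilon)$ with $\varepsilon$ standard normal. For $b=\infty$, the displacement $b\varepsilon$ is understood to be uniform on the circle. The operator $Q_b$ is self-adjoint and multiplies frequency $t\neq0$ by $e^{-b^2t^2/2}$. For a cluster of size $m$, define
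$$v(t)=\bar\rho(t)+\frac1m\int_{[b_0,\infty]}(1-e^{-b^2t^2})\,dw(b),\qquad\psi=\sum_\nu\frac{\theta_\nu e_\nu}{v(t_\nu)}.$$
By (15) and $w((0,b_0))\le\delta$, the integral is at least $1-\bar\rho(t)-\delta$. Hence

$$v(t)\ge(1-\delta)\frac{1+(m-1)\rho(t)}m\ge(1-\delta)\max\{\rho(t),1/m\}. \tag{16}$$

By (14)–(16), both $\sup|\psi|/m$ and $\sup|Q_b\psi|/M(b)$ tend to zero.

To generate the cluster, draw $b\sim w$ and then $M=M(b)$ independent centers with density $p_b=1+Q_b\psi/M$. Given these, draw the $m$ elements independently as follows.

- If $b<b_0$, an element picks one of the centers at random and adds $b\varepsilon$.
- If $b\ge b_0$, there is one center $y$. An element has density
$$D(z\mid y)=1+\frac{\psi(z)-Q_b\psi(y)}{m\,p_b(y)}$$
relative to the law of $y+b\varepsilon$.

Both $p_b$ and $D$ integrate to one and equal $1+o(1)$ uniformly. Three properties must be checked.

First, consider the marginal density. Given $b$, it is $1+Q_b^2\psi/M$ in the first case and $1+Q_b^2\psi+(\psi-Q_b^2\psi)/m$ in the second. Averaging over $b$ multiplies frequency $t$ of $\psi$ by $v(t)$. The marginal density is therefore exactly $1+u_\theta$, for every $m$.

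Second, consider the covariance. For $b<b_0$, $PH$ is the average of $Q_bH$ over the centers. Since $\langle Q_bH\rangle=0$,
$$E(|PH|^2\mid b)\le\{1+o(1)\}\frac{\|Q_bH\|^2}M+\frac{|\langle Q_b\psi\cdot Q_bH\rangle|^2}{M^2}.$$
Apply the Cauchy–Schwarz inequality on the boundedly many frequencies of $H$. By (14)–(16), the last term is at most
$$\frac{\|Q_bH\|^2}M\cdot C\max_\nu\frac{e^{-b^2t_\nu^2}\sigma_\nu^2}{M\rho(t_\nu)^2}=o(1)\frac{\|Q_bH\|^2}M.$$
For $b\ge b_0$,
$$PH=\{1+o(1)\}Q_bH(y)+\frac{Q_b(H\psi)(y)}{m\,p_b(y)}.$$
By (14) and (16), the Fourier coefficient of $\psi/m$ at $t_l$ is $o(\rho(t_l)^{1/2})$. By (A3), $\rho(t_l)\le C\rho(t_j)(1+|t_j+t_l|)^\gamma$. Therefore
$$\frac{\sup|Q_b(H\psi)|}m\le o(1)\sum_j|H_j|\sum_{l\in\mathbb Z}\rho(t_l)^{1/2}e^{-b_0^2(t_j+t_l)^2/2}=o(\rho(t)^{1/2}).$$
By (15), $\int\|Q_bH\|^2M^{-1}dw=\sum|H_j|^2\bar\rho(t_j)$. Minkowski's inequality and $\mathrm{Var}(PH)\le E|PH|^2$ now give (13).

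Third, consider the information when $b$ and the centers are also observed. Let a dot denote differentiation in the direction $\dot\theta$. The law of $b$ is free of $\theta$. Given $b$, the centers contribute $\{1+o(1)\}\|Q_b\dot\psi\|^2/M$. If $b<b_0$, the elements contribute nothing further.

If $b\ge b_0$, the elements contribute $mE_0(p_b\dot D^2/D)$, where under $E_0$ the center $y$ is uniform and $z=y+b\varepsilon$. We have
$$m\dot D=\frac{\dot\psi(z)-Q_b\dot\psi(y)}{p_b(y)}-\frac{\{\psi(z)-Q_b\psi(y)\}Q_b\dot\psi(y)}{p_b(y)^2}.$$
The first numerator has second moment $\|\dot\psi\|^2-\|Q_b\dot\psi\|^2$. For $b\ge b_0$ the displacement has a uniformly bounded density, so the conditional variance of $\psi(z)$ is at most $C\|\psi\|^2$. Also $\|Q_b\dot\psi\|\le C|\dot\theta|$, because $e^{-b_0^2t^2/2}/\rho(t)$ is bounded. Using $(a+a')^2\le(1+\delta)a^2+(1+1/\delta)a'^2$, the elements contribute at most
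$$\{1+\delta+o(1)\}\frac{\|\dot\psi\|^2-\|Q_b\dot\psi\|^2}m+C|\dot\theta|^2\frac{\|\psi\|^2}m.$$

Now average over $b$. By the definition of $v$, and since $mv\ge1-\delta$, the information in the cluster is at most
$$\{1+\delta+o(1)\}\sum_\nu\frac{\dot\theta_\nu^2}{v(t_\nu)}+C|\dot\theta|^2\sum_\nu\frac{\sigma_\nu^2}{v(t_\nu)}.$$
By (16), the sum of $1/v(t)$ over clusters is at most $N(t)/(1-\delta)$. The second terms therefore total at most
$$C|\dot\theta|^2\sum_\nu V(t_\nu)\le Ck^{2/3}|\dot\theta|^2.$$
This is negligible because $N\ge k$. Thus (12) holds. If the clusters have equal sizes, they are all generated in the same way, as $\mathcal P_0$ requires. This proves (a).

*Step 5: The laws for part (b).* Let $P$ have density $1+u_\theta+\eta$, where $\eta=\sum_\nu\bar\rho(t_\nu)^{1/2}\xi_\nu e_\nu$. The vector $\xi$ has density proportional to the standard normal density times $\chi(\sup|\eta|)^2$. Here $\chi$ is a fixed smooth function with values in $[0,1]$, equal to one on $[0,\delta/2]$ and to zero beyond $\delta$. This law is the same for all cluster sizes. It is symmetric, so the marginal density is $1+u_\theta$. For large $k$ we have $1+u_\theta+\eta\ge1-2\delta$.

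The normalizing constant tends to one. To see this, take $\xi$ standard normal and consider the part of $\eta$ with frequencies in $[2^l,2^{l+1})$. Its pointwise variance is $O(2^{l(1-\gamma)})$. By Bernstein's inequality for trigonometric polynomials, its supremum is at most twice its maximum over $O(2^l)$ equally spaced points. That maximum has expectation $O(l^{1/2}2^{l(1-\gamma)/2})$. Summing over $2^{l+1}>T$ gives $E\sup|\eta|\to0$, since $\gamma>1$ and $T\to\infty$.

The density of $\xi$ is thus at most $1+o(1)$ times the normal density, which gives (13). Moreover $\sup|\eta|$ is a Lipschitz function of $\xi$, with constant at most $(2\sum_\nu\rho(t_\nu))^{1/2}\to0$. Hence the Fisher information for a shift of $\xi$ in a direction $a$ is at most $\{1+o(1)\}|a|^2$.

We finish with the argument of Stam (1959). For a cluster of size $m$, split $\dot\theta=d+d'$ with $d_\nu=\dot\theta_\nu/\{1+m\rho(t_\nu)\}$. Integration by parts in $\xi$ shows that the score is the conditional expectation, given the $z_i$, of $S_1+S_2$. Here
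$$S_1=\sum_i\frac{u_d(z_i)}{1+u_\theta(z_i)+\eta(z_i)},$$
and $S_2$ is the score for a shift of $\xi$ in the direction $(d'_\nu\bar\rho(t_\nu)^{-1/2})_\nu$. Since $E(S_1\mid\xi)=0$, the two are orthogonal. The information is therefore at most
$$\{1+O(\delta)\}\sum_\nu\Big(md_\nu^2+\frac{d_\nu'^2}{\rho(t_\nu)}\Big)=\{1+O(\delta)\}\sum_\nu\frac{m\dot\theta_\nu^2}{1+m\rho(t_\nu)}.$$
Summing over clusters gives (12) and proves (b).

*Step 6: Part (c).* Take the law built from (5), with a fixed small $\beta$. Form a second law by changing the density of $y_c$ to $g(y)(1+k^{-1/2}\cos3\beta y)$. The covariances are unchanged on $|t|\le\beta$ and remain at most $\rho(t)$ elsewhere, so both laws lie in $\mathcal P_0$ for large $k$.

The $\chi^2$ divergence between the two sample laws is at most $(1+1/k)^k-1\le e-1$. Their marginal densities are at squared $L^2$ distance of order $1/k$. Le Cam's two-point bound gives $\liminf kR_0^*>0$. If $R_0^*/U\to0$ along a subsequence, then $kU\to\infty$ along it, contradicting (b). ∎

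In practice $\rho$, $s$ and $L$ are unknown. They can be dispensed with by the linear aggregation of Rigollet and Tsybakov (2007, Theorem 2.1). Given $J$ functions in $L^2$ and $\ell$ independent draws from $f$, their estimate uses sample means as coefficients in an orthonormal basis of the span. Its IMSE exceeds the squared distance from $f$ to the span by at most $J\sup f/\ell$.

Let $\Delta=1/\log k$. Set aside the $\ell=\lceil\Delta k\rceil$ smallest clusters, keeping one element from each. Divide the values of $|t|$ into the bands $[0,1)$ and $[e^{(j-1)\Delta},e^{j\Delta})$, $1\le j\le\lceil\log^2k\rceil$. For each band, and each $r=e^{-l\Delta}$ with $0\le l\le\lceil2\log^2k\rceil$, compute (2) from the remaining clusters. In doing so, use (1) and (7) with $\rho\equiv r$ and with $\lambda$ the indicator of the band. Let $\tilde f$ be the linear aggregate of these estimates, based on the $\ell$ elements kept.

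**Corollary 2**

For every $s$, $L$ and $\rho$ as in (A1)–(A3), uniformly in the cluster sizes,
$$\sup_{\mathcal P}E\int(\tilde f-f)^2\le\{1+O(1/\log k)\}U+O(k^{-1}\log^5k).$$
Thus $\tilde f$ is asymptotically minimax over $\mathcal P$, constant included, whenever $kU/\log^5k\to\infty$.

**Proof**

Under (A1), $\sup f$ is bounded in terms of $s$ and $L$. Since $J=O(\log^4k)$, aggregation costs $O(k^{-1}\log^5k)$. It remains to exhibit a good element of the span.

On a band with lower end $t_-$, use the coefficient $\kappa(h_{opt}t_-)$ and the smallest grid value $r\ge\rho(t_-)$. By (3), the integrated squared bias is at most $Lh_{opt}^{2s}+Lk^{-2s}$.

For the variance, write $N_r$ for (1) with $\rho\equiv r$. The reciprocal $1/N_r$ is the minimum of $\sum_c\omega_c^2\{r+(1-r)/n_c\}$ over probability vectors $\omega$. Since $r\le e^\Delta\rho(t_-)+k^{-2}$, this gives $1/N_r\le e^\Delta/N(t_-)+k^{-2}$. Removing the smallest clusters multiplies $N_r$ by at least $1-\ell/k$.

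The first band contributes $O(1/k)$. On the other bands $t_-\ge e^{-\Delta}t$, and $\kappa(h_{opt}t)^2/N(t)$ is non-increasing. By (6), the integrated variance is therefore at most $1+O(\Delta)$ times the second term of $\Psi(h_{opt})$, plus $O(1/k)$. The last assertion follows from Theorem 2(a) and (b). ∎

## 3. NUMERICAL PROPERTIES OF THE OPTIMAL ESTIMATE

This section evaluates the risk in particular designs and compares it with that of simpler estimates. Consider first clusters of a common size $m$, the setting of Breunig's theorem. Then (7) gives the ordinary estimate with Pinsker's kernel. For independent data its best window width is
$$h_0=\Big\{\frac{s}{\pi(s+1)(2s+1)Ln}\Big\}^{1/(2s+1)}.$$

**Corollary 3**

Assume (A3), let all clusters have size $m$, and let $k\to\infty$ with $m$ varying arbitrarily. If $1<\gamma<2s+1$, then

$$R_0^*\sim R^*\sim(2s+1)Lh_0^{2s}+\frac1{2\pi k}\int_{-\infty}^\infty\rho(t)\,dt, \tag{17}$$

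and this risk is attained with the window width $h_0$. If $0\le\gamma<1$, both minimax risks are of order $n^{-2s/(2s+1)}+k^{-2s/(2s+1-\gamma)}$.

**Proof**

Here $1/N(t)=1/n+(1/k-1/n)\rho(t)$. So $\Psi(h)$ is its value for independent data, whose minimum is $(2s+1)Lh_0^{2s}$, plus
$$\Big(\frac1k-\frac1n\Big)\frac1\pi\int_0^\infty\kappa(ht)^2\rho(t)\,dt.$$
Both $h_0$ and $h_{opt}$ tend to zero. As $h\to0$, the integral tends to $\int_0^\infty\rho$ if $\gamma>1$, and is of order $h^{\gamma-1}$ if $\gamma<1$. Minimize over $h$ and apply Theorem 2(a). ∎

Under the conditions of (17), clustering adds a term of order $1/k$ that no estimator can remove, and there is no first-order gain from changing the window width. In every design, (8) shows that raising $\rho$ can only increase $h_{opt}$.

With unequal clusters the kernels themselves matter. Call (2) a single-kernel estimate if $K_c=a_cK$ for non-random numbers $a_c$ and a non-random $K\in L^2$. This allows any order of kernel, any window width and any cluster weights.

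**Corollary 4**

Under (A3) there is $c_0>0$, depending only on $s$, $L$ and $\rho$, such that the largest IMSE $W$ over $\mathcal P$ of any single-kernel estimate satisfies
$$W\sum_c\min\{1,\,n_cW^{1/(2s)}\}\ge c_0 .$$
If the $a_c$ are all equal, then also $W\ge c_0\sum_cn_c^2/n^2$.

**Proof**

We may suppose that $W$ is small. Take $g$ and $\beta$ as in (5). For a small constant $c_1$, any $\tau\ge1$ and $2\beta\le t_0\le\tau$, independent sampling from either density $g(x)(1\pm c_1\tau^{-s}\cos t_0x)$ belongs to $\mathcal P$. Subtracting the two biases gives
$$W\ge c_2\tau^{-2s}\int|1-\lambda(t)|^2|\phi_g(t-t_0)|^2dt.$$
Take $\tau=c_3W^{-1/(2s)}$, with $c_3$ so small that this integral is at most $\frac14\int|\phi_g|^2$. The triangle inequality then gives $\int_{t_0-\beta}^{t_0+\beta}|\lambda|^2\ge\frac14\int|\phi_g|^2$ for every such $t_0$. Hence $\int|\lambda|^2\ge c_4\tau$ and $\int|\lambda|^2\rho\ge c_4$.

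Write $\lambda_c=\omega_c\lambda/n_c$, where $\sum\omega_c=1$. By (6),
$$W\ge c_5\sum_c\omega_c^2\max(1,\tau/n_c).$$
Minimizing over $\omega$ gives the first claim, and $\omega_c=n_c/n$ gives the second. ∎

For an example, let $s=2$ and $\rho(t)=(1+t^2)^{-2}$. Let $\lfloor k^{1/2}\rfloor$ clusters have size $k$ and the rest size one. Corollary 4 bounds the risk of the ordinary estimate below by a multiple of $k^{-1/2}$. It bounds the risk of every single-kernel estimate below by a multiple of $k^{-4/5}$, which is the rate obtained by discarding the large clusters.

To evaluate $U$, put $t=k^{1/8}u$. Then $N(t)/k\to1+u^4$, and $N(t)/k$ is at least a constant times $1+u^4$ for $t\le k^{1/4}$. Dominated convergence in $\Psi(k^{-1/4})$ gives
$$\limsup k^{7/8}U\le\frac1\pi\int_0^\infty\frac{du}{1+u^4}=\frac1{2\sqrt2}.$$
Since $Lh_{opt}^4\le U$, we have $h_{opt}k^{1/8}\to0$, and Fatou's lemma in (9) gives the matching lower limit. By Theorem 2(b),
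$$R_0^*\sim R^*\sim\frac{k^{-7/8}}{2\sqrt2}.$$
The gain arises because (7) learns the coarse shape of $f$ from the many small clusters and the fine detail from the few large ones. Table 1 shows the same shift of weight in a design of moderate size.

*Table 1.* Effective Sample Size at Different Frequencies

| $t$ | $\rho(t)$ | $N(t)$ | Effective size with equal weights | Share of large clusters under (7) |
|---|---|---|---|---|
| 0 | 0.300 | 236.5 | 95.7 | 0.135 |
| 1 | 0.075 | 455.1 | 297.4 | 0.239 |
| 2 | 0.012 | 763.1 | 725.7 | 0.437 |
| 3 | 0.003 | 918.0 | 913.7 | 0.516 |

There are 90 clusters of size 5 and 10 of size 55, and $\rho(t)=0.3(1+t^2)^{-2}$. The fourth column is $n^2/\sum_cn_c\{1+(n_c-1)\rho(t)\}$.

## 4. CONCLUSION

A clustered sample has a different effective size at each frequency. Under (A1)–(A3) with $\gamma<2s+1$, these sizes determine the asymptotic minimax IMSE exactly, for any cluster sizes, and the kernels (7) with the window width (8) attain it. When the risk is of larger order than $k^{-1}\log^5k$, it can be attained without knowing the dependence or the smoothness.

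Two questions about the constant remain. When $\gamma\ge2s+1$ and $kU$ is bounded, only the order of the risk has been found. When unequal clusters are known to come from one population, the constant has been found only for $\gamma>1$ and $kU\to\infty$.
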